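# Coded Decentralized Gradient Descent without Lipschitz Gradients: A Sign Criterion and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CoDGraD algorithm of Atallah, Rahnavard and Sun combines gradient coding with averaging over a static network. Its convergence proof requires Lipschitz gradients. Under their spectral assumption, we determine how far this requirement can be relaxed for each code. The answer depends on the signs of finitely many effective weights. If none is negative, the algorithm, run with their step sizes from a common starting point, solves every problem with Lipschitz convex losses and a quadratic regularizer. Otherwise there is such a problem on which it fails. For convex losses with $\gamma$-Hölder gradients and a strongly convex sum, and for small, slowly varying step sizes $\alpha_k$, the worst-case error after a transient has exact order $\alpha_k^{\gamma/(1-\gamma)+1/2}$ in the first case and $\alpha_k^{\gamma/(1-\gamma)}$ in the second. Thus a code with a negative weight retains the known rate $\alpha_k^{1/2}$ exactly when $\gamma\ge 1/3$. We also treat arbitrary starting points for nondegenerate codes.

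## I. Introduction

Many learning and estimation tasks on a network amount to finding the minimizer $x^*$ of a sum of convex losses,
$$f(x)=\sum_{l=1}^m f_l(x),\qquad x\in\mathbb R^N .$$
In the distributed subgradient method [2], each worker averages the estimates of its neighbors and moves against a subgradient of its own loss. The losses need not be differentiable, so hinge losses and absolute deviations are allowed.

Gradient coding [3] protects a distributed computation against stragglers. Each of $n$ workers holds a combination $g_j=\sum_l b(j,l)f_l$. The coding matrix $B=(b(j,l))$ and a decoding matrix $A=(a(i,j))$ satisfy
$$AB=\mathbf 1_{n\times m}.\tag{I.1}$$
Atallah, Rahnavard and Sun [1] built from such a code an algorithm with no fusion center, called CoDGraD. They assume that $f$ is strongly convex on a large ball and that the coded gradients are bounded and Lipschitz. For the step sizes
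$$\alpha_k=(k+a)^{-\theta},\qquad a\ge1,\quad 1/2<\theta<1,\tag{I.2}$$
they obtain an error of $O(k^{-\theta/2})$. They suggest in [1, Sec. I-A] that extra structure in $A$ and $B$ might permit weaker assumptions on the functions.

The difficulty is that the cancellations in (I.1) occur only when all gradients are evaluated at one point, whereas the workers hold different estimates. Near a kink, arbitrarily close estimates can have very different subgradients.

### A. Objectives and Contributions

We find the exact structure that is needed to dispense with smoothness. We attach *effective weights* to a code and call it *coherent* if none of them is negative.

1. For **every** incoherent code we construct convex losses that trap all workers at a point that is not the minimizer (Theorem III.1). The trap survives small changes of the starting point and small adversarial errors in every subgradient.
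2. Consequently, from a common start and with the steps (I.2), coherence is necessary and sufficient for convergence on all quadratically regularized Lipschitz convex problems (Theorem IV.2).
3. For each Hölder exponent $0\le\gamma<1$, and for small, slowly varying steps, we prove matching upper and lower error bounds. Incoherence costs exactly a factor of order $\alpha_k^{-1/2}$ (Theorem IV.1).

Both codes simulated in [1] are incoherent. Our lower bounds concern CoDGraD, not all algorithms that could use the code. The dimension of the examples depends on the code, and the examples in item 3 also depend on $k$.

The closest work is [1]. Li and Skoglund [4] later analyzed a different decentralized coded method, with nonnegative coefficients and smooth losses. Hong et al. [5] showed that uncoded methods can diverge without Lipschitz local gradients, using nonconvex losses.

We borrow from Devolder, Glineur and Nesterov [6] the treatment of a Hölder gradient as a Lipschitz gradient with an additive error. Our exponent for coherent codes is the one that this approach gives on a single machine, and we claim no novelty for that special case; see also [7]. One part of our construction adapts the maximum-of-coordinates function of Nemirovski and Yudin [8]. The partition in Section II is an analogue of the synchrony patterns in [9].

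### B. Organization and notations

Section II defines coherence. Section III constructs the trap, and Section IV derives the rates and the convergence criterion. Section V examines the codes of [1], and Section VI concludes. Three propositions are proved in the Appendix.

Vectors carry the Euclidean norm. An *array* $\mathbf x=(x_j)_{j=1}^n$ of vectors has norm $\|\mathbf x\|=\max_j\|x_j\|$, and $n\times n$ matrices act on the index $j$. The indicator vector of a set $S$ of workers is $\mathbf 1_S$. The letters $c,C$ denote positive constants that may change from line to line.

## II. The CoDGraD Algorithm and Its Effective Weights

Fix a code satisfying (I.1), and put
$$w_i=\Big(\sum_j|a(i,j)|\Big)^{-1},\qquad W(i,j)=w_i|a(i,j)|,\qquad M_l(i,j)=w_i\,a(i,j)\,b(j,l).$$
Then $W$ is row stochastic, and $M_l\mathbf 1=w$ for every $l$. Choose subgradients $f_l'(x)\in\partial f_l(x)$, with the same choice at all workers. Combining the descent and ascent steps of [1, (II.3)] gives
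$$\mathbf x(k+1)=W\mathbf x(k)-\alpha_k\sum_l M_l\mathbf v_l(k),\tag{II.1}$$
where $v_{l,j}(k)=f_l'(x_j(k))$. We will also use (II.1) with other inputs $\mathbf v_l(k)$.

**Throughout, one is a simple eigenvalue of $W$, and all other eigenvalues have modulus below some $\rho\in(0,1)$.** By [1, Prop. II.2], this is the spectral assumption of [1]. Let $\pi$ be the stationary probability vector of $W$, and write
$$\bar x=\pi^T\mathbf x,\qquad \mathbf x^\perp=\mathbf x-\mathbf 1\bar x,\qquad [\mathbf x]=\sup_{t\ge0}\rho^{-t}\|W^t\mathbf x^\perp\| .$$
With a constant independent of $N$,
$$\|\mathbf x^\perp\|\le[\mathbf x]\le C\|\mathbf x^\perp\|,\qquad [W\mathbf x]\le\rho[\mathbf x].\tag{II.2}$$

Set $\tilde w=\pi^Tw>0$. The *effective weight* of a set $S$ of workers for loss $l$ is
$$q_l(S)=\pi^TM_l\mathbf 1_S/\tilde w .$$
Each $q_l$ is a signed measure of total mass one, and
$$\bar x(k+1)=\bar x(k)-\alpha_k\tilde w\sum_l\sum_j q_l(\{j\})\,v_{l,j}(k).\tag{II.3}$$

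### A. Conditions on the Coding Scheme

If several workers always hold the same estimate, only their total weight matters. To find these groups, let $\mathcal Q_0$ be the partition of the workers with one cell. Put $i$ and $i'$ in the same cell of $\mathcal Q_{d+1}$ when
$$(W^rM_l\mathbf 1_U)_i=(W^rM_l\mathbf 1_U)_{i'}\quad\text{for all }0\le r<n,\ \ 1\le l\le m,\ \ U\in\mathcal Q_d.\tag{II.4}$$
Refining $\mathcal Q_d$ can only refine $\mathcal Q_{d+1}$. Hence each partition refines its predecessor, and the sequence is constant from $\mathcal Q_{n-1}$ on.

We consider two settings, each with its own partition $\mathcal P$.

- **Common start.** The code is arbitrary. A start is admissible if all $x_j(0)$ are equal, and $\mathcal P=\mathcal Q_{n-1}$.
- **Free start.** The code is nondegenerate: $A$ has distinct rows and $B$ has no zero row. Every start is admissible, and $\mathcal P$ consists of singletons.

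**Lemma II.1.** *If the start is admissible and all inputs before time $k$ are constant on the cells of $\mathcal P$, then so is $\mathbf x(k)$. In particular, all CoDGraD iterates from an admissible start are constant on these cells.*

*Proof.* Only a common start needs an argument. Since $\mathcal Q_n=\mathcal Q_{n-1}$, the vectors $W^rM_l\mathbf 1_S$ with $S\in\mathcal P$ are constant on cells for $r<n$. By the Cayley–Hamilton theorem this holds for all $r$. Now use
$$\mathbf x(k)=\mathbf x(0)-\sum_{t<k}\sum_l\alpha_tW^{k-1-t}M_l\mathbf v_l(t).$$
The last assertion follows by induction. ∎

**Definition II.2.** In either setting, the code is *coherent* if $q_l(S)\ge0$ for all $l$ and all $S\in\mathcal P$.

Codes with nonnegative $A$ and $B$ are coherent. For a common start, so is every code whose $w_i$ are all equal. If the $w_i$ are pairwise distinct, or the start is free, coherence means that $\chi_jb(j,l)\ge0$ for all $j,l$, where $\chi_j=\sum_i\pi_iw_ia(i,j)$.

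The cyclic pattern of [3] meets a parity obstruction to this condition, proved in Appendix A.

**Proposition II.3.** *Let $n>s\ge1$ both be odd. With indices modulo $n=m$, suppose that row $i$ of $A$ has support $\{i,\dots,i+n-s-1\}$ and row $j$ of $B$ has support $\{j,\dots,j+s\}$. Then some row of $B$ has entries of both signs. Hence the code is incoherent for a free start whenever no $\chi_j$ vanishes.*

## III. Trapping Property of the CoDGraD Algorithm

All our lower bounds come from the following construction.

**Theorem III.1.** *Fix a code and one of the two settings. There are a dimension $N$, convex positively homogeneous functions $h_1,\dots,h_m:\mathbb R^N\to\mathbb R$, an admissible start $\mathbf u(0)$, and constants $\varepsilon,\beta,C>0$ with the following properties.*

*(i) Let $\mathbf x(k)$ satisfy (II.1) with positive step sizes, and let $\|\mathbf x(0)/\alpha_0-\mathbf u(0)\|\le\varepsilon$. Suppose that for all $k<T$:*

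- *$|\alpha_k/\alpha_{k+1}-1|\le\varepsilon$;*
- *each $v_{l,j}(k)$ is within $\varepsilon$ of a subgradient of $h_l$ at some point within $\varepsilon\alpha_k$ of $x_j(k)$.*

*Then, for all $k\le T$ and all $j,l$,*
$$\|x_j(k)\|\le C\alpha_k,\qquad h_l(x)\ge\beta\alpha_k\ \text{ whenever }\|x-x_j(k)\|\le\varepsilon\alpha_k.\tag{III.1}$$

*(ii) If the code is incoherent and $s_l$ is a subgradient of $h_l$ at an arbitrary point for each $l$, then the last coordinate of $\sum_ls_l$ is at least $\beta$.*

For vanishing steps, (i) sends every worker to the origin. Yet by (ii), the objective decreases at rate at least $\beta$ along $-e_N$ everywhere.

We first prescribe a periodic sequence of slopes and arrange that each worker is always at a point where its prescribed slope gives the largest linear function. The construction is in Appendix B.

**Proposition III.2.** *There are integers $N$ and $p\ge3$, partitions $\mathcal P_0,\dots,\mathcal P_{p-1}$, vectors $s_{l,t,S}\in\mathbb R^N$ for $S\in\mathcal P_t$, and an admissible start $\mathbf u(0)$ with the following properties. Each $\mathcal P_t$ is refined by $\mathcal P$, and the last three equal $\mathcal P$. Define*
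$$\mathbf u(k+1)=W\mathbf u(k)-\sum_l\sum_{S\in\mathcal P_t}(M_l\mathbf 1_S)\,s_{l,t,S},\qquad t=k\bmod p.\tag{III.2}$$

*(a) There is a $p$-periodic solution $\mathbf u^*$ of (III.2) with $\mathbf u(k)-\mathbf u^*(k)\to0$.*

*(b) There is $c_0>0$ such that, for all $k,l$, for $t=k\bmod p$, $j\in S\in\mathcal P_t$ and $(t',S')\ne(t,S)$,*
$$\langle s_{l,t,S},u_j(k)\rangle\ge c_0+\max\{0,\langle s_{l,t',S'},u_j(k)\rangle\}.$$

*(c) If the code is incoherent, all $s_{l,t,S}$ have nonnegative last coordinate. For one value of $l$, this coordinate is positive for all $t,S$.*

It remains to make this periodic orbit attracting.

*Proof of Theorem III.1.* **The functions.** Since $q_1$ has mass one, some $S_+\in\mathcal P$ has $q_1(S_+)>0$. For $t\in\{p-3,p-2,p-1\}$, Lemma II.1 and (a) show that $u_j^*(t)$ has the same value $o_t$ for all $j\in S_+$. By (b), these three vectors are nonzero, and none is a positive multiple of another. So they do not all lie on one line through the origin.

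For these three values of $t$ put
$$\psi_{1,t,S_+}(x)=\|x\|-\langle o_t,x\rangle/\|o_t\|,$$
and let every other $\psi_{l,t,S}$ be zero. For a small $\kappa>0$ define
$$h_l(x)=\max_{t,S}\big\{\langle s_{l,t,S},x\rangle+\kappa\psi_{l,t,S}(x)\big\}.$$
These functions are convex and positively homogeneous. Every subgradient of $h_l$ is within $2\kappa$ of the convex hull of the $s_{l,t,S}$. Thus (c) gives (ii) for small $\kappa$.

Let $\mathcal K_{t,S}$ be the closure of $\{u_j(k):j\in S,\ k\equiv t\}$. It is compact and contains $u_j^*(t)$ for $j\in S$. By (b), there is $r_0>0$ such that, for all small $\kappa$,
$$h_l=\langle s_{l,t,S},\cdot\rangle+\kappa\psi_{l,t,S}\ge c_0/2\quad\text{within distance }r_0\text{ of }\mathcal K_{t,S}.\tag{III.3}$$
These neighborhoods are bounded away from the origin. In them, CoDGraD with losses $h_l$ and unit steps is (III.2) plus $\kappa$ times a smooth term. We call this the *exact iteration*. Since $\nabla\psi_{1,t,S_+}(o_t)=0$, the orbit $\mathbf u^*$ still solves it.

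**Contraction.** Let $\Phi_\kappa(\boldsymbol\xi)$ be the deviation from $\mathbf u^*(0)$ after $p$ exact steps from $\mathbf u^*(0)+\boldsymbol\xi$. This map is smooth near $(\boldsymbol\xi,\kappa)=(0,0)$, with $\Phi_\kappa(0)=0$ and $\Phi_0=W^p$. Hence
$$\Phi_\kappa(\boldsymbol\xi)=W^p\boldsymbol\xi-\kappa J\boldsymbol\xi+O(\kappa\|\boldsymbol\xi\|^2+\kappa^2\|\boldsymbol\xi\|)$$
for a linear map $J$ independent of $\kappa$.

Differentiating (II.3) along a deviation common to all workers gives $\pi^TJ(\mathbf 1\bar\xi)=H\bar\xi$, where
$$H=\tilde w\,q_1(S_+)\sum_{t=p-3}^{p-1}\frac1{\|o_t\|}\Big(I-\frac{o_to_t^T}{\|o_t\|^2}\Big).$$
The summands are positive semidefinite, and their kernels meet only in zero. So the least eigenvalue $\nu$ of $H$ is positive.

For $0<\omega\le1$ put $\|\boldsymbol\xi\|_*=\|\bar\xi\|+\omega[\boldsymbol\xi]$. By (II.2), with $C$ independent of $\omega$ and $\kappa$,
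$$\|\Phi_\kappa(\boldsymbol\xi)\|_*\le(1-\nu\kappa+C\omega\kappa)\|\bar\xi\|+(\omega\rho+C\kappa)[\boldsymbol\xi]+C\kappa(\|\boldsymbol\xi\|+\kappa)\|\boldsymbol\xi\|.$$
Fix $\omega$ with $C\omega\le\nu/2$. There are then $r_1,c>0$, independent of $\kappa$, such that for all small $\kappa$,
$$\|\Phi_\kappa(\boldsymbol\xi)\|_*\le(1-c\kappa)\|\boldsymbol\xi\|_*\quad\text{whenever }\|\boldsymbol\xi\|_*\le r_1.\tag{III.4}$$
By shrinking $r_1$, we may assume that the intermediate iterates stay within $r_0/4$ of $\mathbf u^*$.

By (a), some multiple $k_1$ of $p$ satisfies $\|\mathbf u(k_1)-\mathbf u^*(0)\|_*<r_1/2$. Now fix $\kappa>0$ so small that all the above holds, and that the exact iteration from $\mathbf u(0)$ stays within $r_0/4$ of $\mathbf u(k)$ up to time $k_1$ and then satisfies the same strict inequality.

**Perturbation.** Put $\hat{\mathbf x}(k)=\mathbf x(k)/\alpha_k$. Homogeneity gives $\partial h_l(x)=\partial h_l(x/\alpha_k)$. Therefore, as long as each $\hat x_j(k)$ is within $r_0/2$ of its set $\mathcal K_{t,S}$, the array $\hat{\mathbf x}(k+1)$ differs by $O(\varepsilon)$ from one exact step applied to $\hat{\mathbf x}(k)$. The exact step is Lipschitz there. So the error accumulated over $k_1$ steps, or over $p$ steps, is $O(\varepsilon)$.

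For small $\varepsilon$, the array $\hat{\mathbf x}(k_1)$ thus lies in the $\|\cdot\|_*$-ball of radius $r_1$ about $\mathbf u^*(0)$. By (III.4) it is in this ball after every further period, because $(1-c\kappa)r_1+C\varepsilon\le r_1$. All intermediate iterates remain within $r_0/2$ of their sets $\mathcal K_{t,S}$. Compactness, homogeneity and (III.3) now give (III.1). ∎

## IV. Convergence Property of the CoDGraD Algorithm

Fix $0\le\gamma<1$ and $L\ge1$. Let $\mathcal F_\gamma$ be the class of problems, in all dimensions, in which each $f_l$ is convex, $f$ is $1$-strongly convex, and
$$\|f_l'(x)-f_l'(y)\|\le L\big(\|x-y\|^\gamma+\|x-y\|\big),\qquad x\ne y.\tag{IV.1}$$
The linear term makes room for strong convexity. The case $\gamma=0$ allows kinks.

Let $E_k$ be the supremum of $\max_j\|x_j(k)-x^*\|$ over $\mathcal F_\gamma$ and over admissible starts with $\max_j\|x_j(0)-x^*\|\le1$. Put
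$$\lambda=\begin{cases}\dfrac{\gamma}{1-\gamma}+\dfrac12&\text{if the code is coherent,}\\[2mm]\dfrac{\gamma}{1-\gamma}&\text{otherwise.}\end{cases}$$

**Theorem IV.1.** *In either setting there are $\varepsilon_0,c,C>0$, depending only on the code, $\gamma$ and $L$, with the following property. If*
$$0<\alpha_0\le\varepsilon_0,\qquad 0\le\frac1{\alpha_{k+1}}-\frac1{\alpha_k}\le\varepsilon_0\quad(k\ge0),\tag{IV.2}$$
*then for every $k\ge0$,*
$$c\,\alpha_k^{\lambda}\le E_k\le C\alpha_k^{\lambda}+C\alpha_0^{-1/2}\exp\Big(-c\sum_{t<k}\alpha_t\Big).$$

Condition (IV.2) includes small constant steps. It also includes (I.2) for large $a$, in which case $E_k=\Theta(k^{-\theta\lambda})$. For those steps, the rate $O(k^{-\theta/2})$ of [1] holds uniformly over $\mathcal F_\gamma$ if and only if the code is coherent or $\gamma\ge1/3$.

For nonsmooth losses, the failure occurs on a single problem.

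**Theorem IV.2.** *Use any steps (I.2) with a common start, or steps (I.2) with $a$ sufficiently large and a free start. Consider the problems in which, for some $\mu>0$, every $f_l-\frac\mu{2m}\|\cdot\|^2$ is convex and Lipschitz. CoDGraD converges to $x^*$ on all these problems, from all admissible starts, if and only if the code is coherent.*

The upper bounds follow from the next estimate, proved in Appendix C.

**Proposition IV.3.** *Assume (IV.2) with $\varepsilon_0$ small enough. For a problem in $\mathcal F_\gamma$, every CoDGraD trajectory that is constant on the cells of $\mathcal P$ satisfies*
$$\max_j\|x_j(k)-x^*\|^2\le C\alpha_k^{2\lambda}+C\Big(f(\bar x(0))-f(x^*)+\frac{\|\mathbf x^\perp(0)\|^2}{\alpha_0}\Big)\exp\Big(-c\sum_{t<k}\alpha_t\Big).$$

*Proof of Theorem IV.1.* Write $f'=\sum_lf_l'$ and $y=2x^*-\bar x(0)$. Convexity and (IV.1) give
$$f(\bar x(0))-f(x^*)\le\langle f'(\bar x(0))-f'(y),\bar x(0)-x^*\rangle\le4mL.$$
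The upper bound now follows from Lemma II.1 and Proposition IV.3.

For the lower bound, fix $k$ and take the objects of Theorem III.1. If the code is incoherent, let $\hat h_l=h_l$. If it is coherent, add a scalar coordinate $z$ and let
$$\hat h_l(x,z)=\max\{0,\,h_l(x)-z_0z/m\},\qquad z_0=\tfrac12\sqrt{\beta\alpha_k}.$$
These functions have a common Lipschitz constant $\Lambda$ independent of $k$.

Put $\tau=\varepsilon\alpha_k/\Lambda$, and let
$$\phi_l(X)=\min_Y\{\hat h_l(Y)+\|X-Y\|^2/(2\tau)\}$$
be the Moreau envelope. It is convex and has a $1/\tau$-Lipschitz gradient. Moreover, $\nabla\phi_l(X)=(X-Y)/\tau\in\partial\hat h_l(Y)$ at the minimizing $Y$ [10], so $\|X-Y\|\le\varepsilon\alpha_k$.

Run CoDGraD on $f_l=\phi_l+\frac1{2m}\|\cdot\|^2$ from $\alpha_0\mathbf u(0)$, with $z=z_0$ at all workers in the coherent case. We claim that (III.1) holds at all times $t\le k$, and that $z$ stays equal to $z_0$.

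Suppose this is true up to time $t<k$. In the $x$-coordinates, the regularizer has gradient of norm at most $C\alpha_t\le\varepsilon$. Also $\varepsilon\alpha_k\le\varepsilon\alpha_t$. In the coherent case, write $Y=(x',z')$. For small $\varepsilon_0$,
$$h_l(x')\ge\beta\alpha_t>z_0(z_0+\varepsilon\alpha_k)\ge z_0z'/m.$$
Hence $\nabla\phi_l\in\partial h_l(x')\times\{-z_0/m\}$, and $\partial f_l/\partial z=0$. In both cases the inputs at time $t$ satisfy Theorem III.1(i), and (IV.2) gives its condition on the steps. This proves the claim.

In the incoherent case, $x^*=-\sum_l\nabla\phi_l(x^*)$. Theorem III.1(ii) gives $\beta\le\|x^*\|\le m\Lambda$, so the error at time $k$ is at least $\beta-C\alpha_k\ge\beta/2$. In the coherent case, every $\phi_l$ is nonnegative and vanishes at the origin. The origin is then the minimizer, and the error is at least $z_0$.

Finally, replace $f_l(X)$ by $\eta^2f_l(X/\eta)$ and multiply the start by $\eta$. This multiplies the trajectory and the minimizer by $\eta$ and preserves the regularizer. At two points a distance $d$ apart, the gradients of a scaled envelope differ by at most
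$$\min\{2\Lambda\eta,\ d/\tau\}\le(2\Lambda\eta)^{1-\gamma}\tau^{-\gamma}d^\gamma.$$
Take $\eta=c\,\alpha_k^{\gamma/(1-\gamma)}$ with $c$ small. Then (IV.1) holds and the initial error is at most one. The lower bound follows in both cases. ∎

*Proof of Theorem IV.2.* Suppose that the code is coherent. Replacing $f_l$ by $f_l/\mu$ and $\alpha_k$ by $\mu\alpha_k$ leaves the iteration unchanged. The new problem is in $\mathcal F_0$ for some $L$, and the new steps satisfy (IV.2) from some time on. Proposition IV.3, applied from that time, gives convergence.

Suppose that the code is incoherent and $a$ is large. Take $f_l=h_l+\frac\mu{2m}\|\cdot\|^2$ with small $\mu$, and start at $\alpha_0\mathbf u(0)$. The induction in the preceding proof gives $x_j(k)\to0$, while Theorem III.1(ii) gives $\|x^*\|\ge\beta/\mu$.

For a common start and arbitrary $a$, we make the first steps idle. Choose $k_0\ge1$ such that $|\alpha_k/\alpha_{k+1}-1|\le\varepsilon$ for $k\ge k_0$. Add coordinates $\zeta_0,\dots,\zeta_{k_0-1}$ and set
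$$f_l(x,\zeta)=\max\Big\{h_l(x),\ K\max_t(\zeta_t-1)\Big\}+\frac\mu{2m}\big(\|x\|^2+\|\zeta\|^2\big).$$
Start at $\mathbf x(0)=\alpha_{k_0}\mathbf u(0)$ and $\zeta_t=k_0+1-t$.

First let $\mu=0$ and take $K$ large. At each time $t<k_0$, the unique active piece at every worker is $K(\zeta_t-1)$. That step makes $\zeta_t$ negative at all workers, and averaging keeps it negative. At time $k_0$, therefore, $\mathbf x$ is unchanged and all $\zeta$-coordinates are negative. By continuity, for small $\mu>0$ they are still negative, and $\mathbf x(k_0)/\alpha_{k_0}$ is within $\varepsilon$ of $\mathbf u(0)$.

From then on, as long as $\zeta\le0$ and (III.1) holds, the active piece is $h_l$. The $\zeta$-array is multiplied by $W-\frac{\mu\alpha_k}m\sum_lM_l$. For small $\mu$ this matrix is nonnegative, because $|M_l(i,j)|=|b(j,l)|W(i,j)$. By induction and Theorem III.1, $\zeta\le0$ for all later times and $x_j(k)\to0$.

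However, $f(0,\zeta)\ge0$ for all $\zeta$, whereas $f(-te_N,0)\le-\beta t+\mu t^2/2<0$ for small $t>0$. The minimizer therefore has a nonzero $x$-component. ∎

**Remark IV.4.** The failure is not caused by unbounded gradients. For large $a$, take
$$f_l=h_l+\frac{R^2}m\sqrt{1+\|x\|^2/R^2},\qquad R>m\Lambda.$$
All subgradients are bounded, and $f$ has a minimizer and is strongly convex on every ball. The added term has gradient of norm at most $\|x\|$, so Theorem III.1 still sends the workers to the origin. For an incoherent code, this is not the minimizer.

## V. Examples

The three-node code of [1, Sec. VI] has
$$w=\big(\tfrac9{14},\tfrac4{13},\tfrac59\big),\qquad\pi=\tfrac1{218}(56,117,45),\qquad q_2(\{1\})=-\tfrac{20}{97}.$$
The five-node code there has
$$w=\big(1,\tfrac13,\tfrac5{18},\tfrac5{12},\tfrac1{10}\big),\qquad\pi=\tfrac1{108}(20,15,18,30,25),\qquad q_5(\{3\})=-\tfrac8{45}.$$
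In each code the $w_i$ are distinct, so both codes are incoherent in both settings.

For the five-node code and a constant step $0<\alpha<0.9$, the mechanism is visible on the real line. Let $f_1(x)=\frac8{45}|x+1|$ and $f_5(x)=\max\{x,0\}$, and let the other losses vanish. The minimizer is $-1$. Consider
$$\mathbf x=\tfrac{\alpha}{45}(-50,-49,5,-5,-19).$$
Only worker 3 is to the right of the hinge, and substitution gives
$$(W-I)\mathbf x=\tfrac\alpha{45}\big(8,\tfrac{53}3,-\tfrac{160}9,-\tfrac{25}6,\tfrac45\big)=\alpha\big(\tfrac8{45}w+M_5\mathbf 1_{\{3\}}\big).$$
So $\mathbf x$ is a fixed point of CoDGraD. As $\alpha\to0$, its consensus error tends to zero while its distance to the minimizer tends to one.

## VI. Conclusions

The signs of the effective weights decide whether CoDGraD can dispense with smoothness. For small, slowly varying steps, they also determine its worst-case rate for every Hölder exponent below one.

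The dimension of our trap depends on the code, and the basin that we exhibit has radius of order $\alpha_0$. We have not determined the least possible dimension, or how often traps occur on typical data. The failure can be avoided by changing the algorithm. From a common start, if receiver $i$ uses the step $\alpha_k/w_i$, all estimates remain equal in exact arithmetic and follow the centralized subgradient method.

## Appendix

### A. Proof of Proposition II.3

Let $r=n-s$, which is even, and let $b_j$ be row $j$ of $B$. By (I.1), the span of $b_i,\dots,b_{i+r-1}$ contains $\mathbf 1^T$. It therefore contains $b_{i+r}$ and, inductively, every row. Column $l$ is nonzero in row $l$ and zero in rows $l+1,\dots,l+r-1$. Hence any $r$ consecutive rows are independent and form a basis of the row space.

Suppose that no row has entries of both signs, and change signs so that all rows are nonnegative. Fix a determinant on the row space, and put $D_l=\det(b_l,\dots,b_{l+r-1})\ne0$. The functional $v\mapsto\det(v,b_{l+1},\dots,b_{l+r-1})$ has the same kernel as $v\mapsto v_l$. It thus has the same sign at $b_l$ and $b_{l+r}$, where its values are $D_l$ and $(-1)^{r-1}D_{l+1}$. So the signs of the $D_l$ alternate around a cycle of odd length, which is impossible. ∎

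### B. Proof of Proposition III.2

We use three groups of coordinates. *Registers* tell a worker which cell it belongs to, a *clock* tells it the time modulo $p$, and the *last coordinate* exploits a negative weight. The recursion (III.2) acts separately on each group. Until $p\ge n^2+3$ is fixed, all constants are independent of $p$. Indices $t$ are read modulo $p$.

**Signatures.** We choose partitions $\mathcal P_t$ and sets $I_t$ of triples $(r,l,U)$, in which $0\le r<n$ and $U$ is a union of cells of $\mathcal P_{t-1-r}$. We require that the level sets of
$$j\mapsto\sigma_j^t=\Big(1,\ \big((W^rM_l\mathbf 1_U)_j\big)_{(r,l,U)\in I_t}\Big)$$
are exactly the cells of $\mathcal P_t$.

For a common start, let $\mathcal P_t=\mathcal Q_{\lfloor t/n\rfloor}$ for $0\le t<p$. Let $I_t$ be empty for $t<n$. For $t\ge n$, let it contain all triples with $U\in\mathcal Q_{\lfloor t/n\rfloor-1}$. Both requirements follow from (II.4) and $t-1-r\ge t-n$.

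For a free start, let $\mathcal P_t=\mathcal P$, and let $I_t$ contain all triples $(0,l,\{j\})$. Suppose $\sigma_i^t=\sigma_{i'}^t$. Then $w_i=w_{i'}$, because $M_l\mathbf 1=w$. Since $B$ has no zero row, rows $i$ and $i'$ of $A$ coincide, so $i=i'$.

Write $\sigma_S^t$ for the signature on the cell $S$. All signatures come from a finite collection independent of $p$.

**Registers.** For each $t$, introduce a register with the same coordinates as $\sigma^t_j$. The register part $s^{\rm reg}_{l,t,S}$ of $s_{l,t,S}$ is zero except for the following entries.

- *Read:* in register $t$, it equals $\sigma_S^t/\|\sigma_S^t\|+d_t$, where $d_t$ does not depend on $l$ or $S$.
- *Write:* for each $(r,l,U)\in I_{t+1+r}$ with $S\subset U$, it equals $-1$ in that coordinate of register $t+1+r$.

By *cycle $\tau$* we mean the operations on register $\tau\bmod p$ at times $\tau-n,\dots,\tau$. The net change in the $\pi$-average of register $t$ over a cycle is a fixed vector minus $m\tilde wd_t$. Choose $d_t$ to make it zero. The vectors $d_t$ are bounded independently of $p$.

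Give every register the value $(1,0,\dots,0)$ at all workers at time $-n$, and perform only the cycles $\tau\ge0$. This defines the register part $\mathbf y(k)$ of $\mathbf u(k)$, and (III.2) holds for $k\ge0$. For a common start, no operation occurs before time zero, so $\mathbf y(0)$ is admissible.

The contribution of a completed cycle has $\pi$-average zero, and so decays geometrically by (II.2). Hence earlier cycles contribute $O(\rho^p)$ to a register during its current cycle. It follows that a coordinate is $O(\rho^p)$ when it is about to be written.

The write at time $\tau-1-r$ contributes $W^rM_l\mathbf 1_U$ at time $\tau$. So when register $t$ is read, worker $j$ holds $\sigma_j^t+O(\rho^p)$ in it. Only boundedly many coordinates are written at once. Therefore, for $k\equiv t$, distinct cells $S,S'\in\mathcal P_t$ and $j\in S$,
$$\langle s^{\rm reg}_{l,t,S}-s^{\rm reg}_{l,t,S'},y_j(k)\rangle=\|\sigma_S^t\|-\frac{\langle\sigma_{S'}^t,\sigma_S^t\rangle}{\|\sigma_{S'}^t\|}+O(\rho^p)\ge c\tag{B.1}$$
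for large $p$. The last step uses the fact that distinct vectors with first coordinate one are not parallel.

**Clock.** The clock part of $s_{l,t,S}$ is $K(e_t-\frac1p\mathbf 1)\in\mathbb R^p$, with $K>0$ chosen below. All workers start with
$$z_j(0)=-\frac{Km\tilde w}p(0,1,\dots,p-1).$$
Put $\Delta_j(r)=(W^rw)_j-\tilde w$. Then $|\Delta_j(r)|\le C\rho^r$ and $\Delta_j(r)\ge\min_iw_i-\tilde w$.

For $0\le v<p$, coordinate $k+v$ has been lowered at the times $k+v-ip\ge0$ with $i\ge1$. Up to a term independent of $v$, this coordinate of $z_j(k)/(Km)$ therefore equals
$$-\frac{\tilde w(k+v)}p-\sum_{i=1}^{\lfloor(k+v)/p\rfloor}\Delta_j(ip-v-1).$$
Its value at $v=0$ exceeds its value at $v\ge1$ by at least
$$\frac{\tilde wv}p+\min\{0,\Delta_j(p-v-1)\}-C\rho^p.$$
For $v\le p-\sqrt p$, this is at least $\tilde w/p-C\rho^{\sqrt p}$. For larger $v$, it is at least $\min_iw_i-\tilde w/\sqrt p-C\rho^p$.

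Fix $p$ so large that both bounds exceed $\tilde w/(2p)$ and (B.1) holds. Then for $t\equiv k$ and $t'\ne t$,
$$\langle K(e_t-e_{t'}),z_j(k)\rangle\ge\frac{K^2m\tilde w}{2p},\qquad\langle K(e_t-\tfrac1p\mathbf 1),z_j(k)\rangle\ge\frac{K^2m\tilde w}{4p}.\tag{B.2}$$

**Last coordinate.** This coordinate starts at zero. For a coherent code, all slopes vanish in it. Otherwise choose $l_*$ and $S_*\in\mathcal P$ with $q_{l_*}(S_*)=-q<0$. For a small $\delta>0$, let the last coordinate of $s_{l_*,t,S}$ be
$$\delta q/p+\begin{cases}\delta&\text{if }(t,S)=(p-1,S_*),\\0&\text{otherwise,}\end{cases}$$
and let it be zero for $l\ne l_*$. This gives (c). Over one period, the sum of these slopes weighted by $q_{l_*}$ is $\delta q-\delta q=0$.

**Verification.** In all three groups, the $\pi$-average has zero net change over a period. The period map is thus $\mathbf u\mapsto W^p\mathbf u+\mathbf b$ with $\bar b=0$. By (II.2), its iterates converge, which proves (a).

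In particular, all coordinates are bounded in time. By linearity the last one is $O(\delta)$, so it contributes $O(\delta^2)$ to the inner products in (b). Fix $\delta$ small. The clock cancels when $t'=t$, so (B.1) settles these comparisons. The register and last-coordinate contributions do not depend on $K$. For large $K$, (B.2) settles the comparisons with $t'\ne t$ and with zero. This proves (b). ∎

### C. Proof of Proposition IV.3

Let $\eta_k=\alpha_k^{\gamma/(1-\gamma)}$, so that $(\alpha_k\eta_k)^\gamma=\eta_k$. For $0<\delta<1$ we have $Lt^\gamma\le\delta t/2+C_\delta$ for all $t>0$. Apply this with $t=\|x-y\|/(\alpha_k\eta_k)$. If $\varepsilon_0\le\delta/(2L)$, then (IV.1) gives
$$\|f_l'(x)-f_l'(y)\|\le\delta\|x-y\|/\alpha_k+C_\delta\eta_k.\tag{C.1}$$
Until $\delta$ is fixed, only the constants written $C_\delta$ depend on it. Put
$$G_k=\sum_lf_l'(\bar x(k)),\quad D_k=\frac{[\mathbf x(k)]}{\alpha_k},\quad F_k=f(\bar x(k))-f(x^*),\quad R_k=\|\bar x(k)-x^*\|^2.$$
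Strong convexity gives $R_k\le2F_k\le\|G_k\|^2$. By (C.1) and $M_l\mathbf 1=w$,
$$\mathbf x(k+1)=W\mathbf x(k)-\alpha_k\big(wG_k+\mathbf r(k)\big),\qquad\|\mathbf r(k)\|\le C\delta D_k+C_\delta\eta_k.$$

**Any code.** Let $\rho_1=(1+\rho)/2$. Since $\alpha_k/\alpha_{k+1}\le1+\varepsilon_0^2$, (II.2) gives
$$D_{k+1}\le\rho_1D_k+C\|G_k\|+C_\delta\eta_k$$
for small $\delta$ and $\varepsilon_0$. By convexity of the square,
$$D_{k+1}^2\le\rho_1D_k^2+C_1\|G_k\|^2+C_\delta\eta_k^2.$$

Write $d_k=\tilde wG_k+\bar r(k)$, so that $\bar x(k+1)=\bar x(k)-\alpha_kd_k$. Convexity, (C.1) and Young's inequality give, for small $\delta$,
$$\begin{aligned}F_{k+1}-F_k&\le-\alpha_k\langle G_{k+1},d_k\rangle\\&\le-\alpha_k\langle G_k,d_k\rangle+m\alpha_k\big(\delta\|d_k\|+C_\delta\eta_k\big)\|d_k\|\\&\le\alpha_k\Big(-\frac{\tilde w}2\|G_k\|^2+C_2\delta^2D_k^2+C_\delta\eta_k^2\Big).\end{aligned}$$
Set $\omega=\tilde w/(4C_1)$, and fix $\delta$ so small that also $C_2\delta^2\le\omega(1-\rho_1)/2$. Since the steps do not increase, $V_k=F_k+\omega\alpha_kD_k^2$ satisfies
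$$V_{k+1}\le V_k-c\alpha_k\big(\|G_k\|^2+D_k^2\big)+C\alpha_k\eta_k^2.\tag{C.2}$$
Because $V_k\le C(\|G_k\|^2+D_k^2)$, it follows that
$$V_{k+1}\le(1-c\alpha_k)V_k+C\alpha_k\eta_k^2.\tag{C.3}$$

**Coherent codes.** Let $x_S$ be the estimate on the cell $S$ at time $k$, and write $\bar x=\bar x(k)$. By (II.3),
$$d_k=\tilde w\sum_l\sum_{S\in\mathcal P}q_l(S)f_l'(x_S).$$
Two applications of convexity give
$$\langle f_l'(x_S),\bar x-x^*\rangle\ge f_l(\bar x)-f_l(x^*)-\langle f_l'(x_S)-f_l'(\bar x),x_S-\bar x\rangle.$$
By (C.1), the last inner product is at most $C\alpha_k(D_k^2+\eta_k^2)$. The weights $q_l(S)$ are nonnegative, so we may sum these inequalities with those weights. This is the only use of coherence. Expanding $R_{k+1}$ now gives
$$R_{k+1}\le(1-\tilde w\alpha_k)R_k+C\alpha_k^2\big(\|G_k\|^2+D_k^2+\eta_k^2\big).$$
Add $K\alpha_k$ times (C.2), with $K$ a large constant. Then $U_k=R_k+K\alpha_kV_k$ satisfies
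$$U_{k+1}\le(1-c\alpha_k)U_k+C\alpha_k^2\eta_k^2.\tag{C.4}$$

**Solving the recursions.** Let $Z_k=U_k$ for a coherent code and $Z_k=V_k$ otherwise. In both cases $\max_j\|x_j(k)-x^*\|^2\le CZ_k$ and $Z_0\le CV_0$. By (C.3) and (C.4),
$$Z_{k+1}\le(1-c\alpha_k)Z_k+C\alpha_k^{1+2\lambda}.$$
For small $\varepsilon_0$, (IV.2) gives
$$\alpha_{k+1}^{2\lambda}\ge(1+\varepsilon_0\alpha_k)^{-2\lambda}\alpha_k^{2\lambda}\ge(1-c\alpha_k/2)\alpha_k^{2\lambda}.$$
Induction yields $Z_k\le Z_0\exp(-c\sum_{t<k}\alpha_t)+(2C/c)\alpha_k^{2\lambda}$, which proves the proposition. ∎
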